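\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\fit}{\widehat{\theta}}
\newcommand{\dmax}{d_{\max}}

\title{\bf Convergence of the tree-reweighted sum-product algorithm:\\
A sharp threshold at weighted degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tree-reweighted sum-product algorithm has a unique fixed point, which solves a strictly convex variational problem. Since the algorithm was introduced, its updates have been observed to converge when sufficiently damped, but this has not been proved. We show that the statement is false in general, and we identify the threshold at which it fails. The threshold concerns the weighted degree, meaning the sum of the edge weights at a vertex. If all weighted degrees are at most two, then for binary variables the updates converge geometrically from every start, at all coupling strengths and without damping. For larger alphabets they converge when started at a ``wrong'' model, obtained by pseudomoment matching, from which the remaining potentials are introduced gradually. Above two, damping can fail. On a large $n\times n$ grid with uniform spanning tree weights, whose largest weighted degree is $2+2/n$, we construct an Ising model on which the parallel updates fail to converge for every damping factor and almost every start.
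\end{abstract}

{\footnotesize\noindent{\bf Keywords:} Markov random field; tree-reweighted belief propagation; convex free energy; damping; convergence; pseudomoment matching; Lipschitz stability.}

\section{Introduction}

Message-passing algorithms are a standard way to approximate marginals in Markov random fields with cycles. The ordinary sum-product algorithm seeks stationary points of the non-convex Bethe free energy. It can have many fixed points, and it can fail to reach any of them. The tree-reweighted (TRW) algorithm of Wainwright, Jaakkola and Willsky~\cite{WJW05} removes the first difficulty. It attaches a weight to each edge so that the free energy becomes strictly convex and the fixed point unique.

Whether it also removes the second difficulty has remained unclear. The TRW updates are a fixed point iteration, and they are not designed to decrease the convex objective. Their inventors reported convergence in practice after suitable damping, without a proof~\cite{WJW05}. To our knowledge, neither a proof nor a counterexample has appeared since.

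Later work has taken two routes. The first is to find sufficient conditions. Roosta, Wainwright and Sastry~\cite{RWS08}, extending results for ordinary sum-product~\cite{Ihler05,Mooij07}, bound the entries of the Jacobian in absolute value. On graphs such as grids, this requires weak couplings or strong observations. The second route is to change the algorithm. Several different iterations provably solve the same convex problem~\cite{GJ07,HS08,JM11}, and a special sequential schedule converges when the weights come from monotonic chains~\cite{Kolmogorov06,MGW09}. These results leave open the behavior of the original parallel updates at strong coupling.

\subsection{Overview}

We answer the question in terms of the largest weighted degree $\dmax$, the maximum over vertices of the total weight of the incident edges.
\begin{itemize}
\item If $\dmax\le2$ and the variables are binary, the updates are a global contraction for all potentials (Theorem~\ref{ThmBinary}).
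\item If $\dmax\le 2$ and the alphabet is arbitrary, the fixed point is always locally attracting. The undamped updates reach it from an explicit start when the node potentials are phased in at an explicit rate (Theorem~\ref{ThmGeneral}).
\item There are spanning tree weights with $\dmax$ arbitrarily close to $2$, and binary models, for which no amount of damping gives convergence (Theorem~\ref{ThmFail}).
\end{itemize}
Thus on a large $n\times n$ grid, the edge weight $\frac12$ gives convergence for every Ising model, whereas the edge weight $\frac12+\frac1{2n}$ does not.

Our approach to Theorem~\ref{ThmGeneral} comes from Wainwright's study of inconsistent parameter estimation~\cite{W06}. There, a deliberately wrong model is fitted so that approximate inference returns prescribed marginals exactly, and a Lipschitz bound controls the effect of adding observations. That analysis concerns the optimum of the variational problem, and takes convergence of the updates as given. We apply the same two steps to the updates themselves. The fitted model has a known fixed point, and we prove a stability bound in a norm in which the updates contract. Together these facts let the iterates follow the fixed point as observations are added. For the negative result, we choose zero-field Ising models that support a growing oscillation; these can also be written as fitted models.

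Several other ingredients have earlier sources. The closed-form fit and the reparameterization behind it are from~\cite{WJW03a,WJW03b}. Our contraction argument follows the pattern of Peaceman--Rachford splitting~\cite{LM79}. Watanabe and Fukumizu~\cite{WF09} expressed the linearized sum-product updates through edge correlations and the Ihara--Bass formula. For the non-convex Bethe problem, Heskes~\cite{Heskes04} observed that uniqueness of the fixed point need not imply convergence.

Section~\ref{SecBack} defines the algorithm, and Section~\ref{SecFit} reduces its analysis to fitted models. Sections~\ref{SecConv} and~\ref{SecFail} treat the two sides of the threshold. Section~\ref{SecDisc} records what remains open.

\section{Background and problem statement}
\label{SecBack}

\subsection{Reweighted sum-product updates}

Let $G=(V,E)$ be a connected simple graph on $N\ge2$ vertices, and let $\Gamma(s)$ be the set of neighbors of $s$. Each vertex carries a variable in an alphabet $\X$ of size $m$, and
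\[
p(x;\theta)\;\propto\;\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{\{s,t\}\in E}\theta_{st}(x_s,x_t)\Big\}
\]
for finite real potentials $\theta$. Given node functions $\gamma=(\gamma_s)$, we write $\theta+\gamma$ for the model in which $\theta_s$ is replaced by $\theta_s+\gamma_s$.

Fix edge weights $\rho_{st}\in(0,1]$. We call them \emph{tree weights} if they are the edge probabilities of a random spanning tree. The log message $u_{ts}$ from $t$ to $s$ is a function of $x_s$. Messages, and all identities between them, are understood modulo additive constants. The TRW update map $F_\theta$ is
\begin{equation}
\label{EqUpdate}
F_\theta(u)_{ts}(x)=\log\sum_{y\in\X}\exp\Big\{\frac{\theta_{st}(x,y)}{\rho_{st}}+h_t(y)-u_{st}(y)\Big\},
\qquad h_t:=\theta_t+\sum_{r\in\Gamma(t)}\rho_{rt}u_{rt}.
\end{equation}
The messages define the pseudomarginals
\begin{equation}
\label{EqPseudo}
\tau_s(x)\propto e^{h_s(x)},\qquad
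\tau_{st}(x,y)\propto\exp\Big\{\frac{\theta_{st}(x,y)}{\rho_{st}}+h_s(x)-u_{ts}(x)+h_t(y)-u_{st}(y)\Big\}.
\end{equation}
At a fixed point these are \emph{locally consistent}: $\tau_{st}$ has marginals $\tau_s$ and $\tau_t$.

We use one result from~\cite{WJW05}: for tree weights, the pseudomarginals of any fixed point are the unique optimum of the TRW variational problem. By~\eqref{EqPseudo}, the pseudomarginals determine $u_{ts}(x)+u_{st}(y)$ up to a constant. Hence the fixed point itself is unique for tree weights.

\subsection{The convergence problem}

The \emph{parallel updates} with damping factor $\alpha\in(0,1]$ are
\begin{equation}
\label{EqDamped}
u^{k+1}=(1-\alpha)u^k+\alpha F_\theta(u^k).
\end{equation}
The \emph{sequential updates} apply the same rule to one message at a time, cycling through the directed edges in a fixed order. The question is whether, for all tree weights and all $\theta$, the updates converge once $\alpha$ is small enough.

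Our results involve the weighted degrees and a measure of coupling strength:
\begin{gather*}
d_s:=\sum_{t\in\Gamma(s)}\rho_{st},\qquad \dmax:=\max_s d_s,\qquad
\kappa:=\max_{\{s,t\}\in E}\tanh(\Delta_{st}/4),\\
\Delta_{st}:=\frac1{\rho_{st}}\max_{x,x',y,y'}\big\{\theta_{st}(x,y)+\theta_{st}(x',y')-\theta_{st}(x,y')-\theta_{st}(x',y)\big\}.
\end{gather*}
Note that $\kappa<1$ for every model, and that $\kappa$ does not depend on the node potentials. Write $\osc f:=\max f-\min f$. The following form of Birkhoff's inequality~\cite{Birkhoff57} is proved in Appendix~\ref{AppEdge}.

\begin{lemma}
\label{LemEdge}
Let $(X,Y)$ have law proportional to $\exp\{\theta_{st}(x,y)/\rho_{st}+a(x)+b(y)\}$ for some functions $a,b$, and set $Pf(x):=\Exs[f(Y)\mid X=x]$. Then
\[
\osc(Pf)\le\kappa\osc f\qquad\text{and}\qquad \var(Pf(X))\le\kappa^2\var(f(Y)).
\]
\end{lemma}

The derivative of $F_\theta(u)_{ts}$ with respect to the function $h_t-u_{st}$ is an operator $P$ of this form. Therefore $F_\theta(u)_{ts}$ is a $\kappa$-Lipschitz function of $h_t-u_{st}$ in the seminorm $\osc$. In particular, the update~\eqref{EqDamped} is a contraction when $h$ is held fixed. It follows that under parallel updates, the messages converge if and only if the node pseudomarginals do.

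\section{Reduction to fitted models}
\label{SecFit}

In this section we show that the updates for any model are a translate of those for a fitted model. For fitted models, the roles of the potentials and of the weights separate.

\subsection{The fitted model as a normal form}

Given positive, locally consistent pseudomarginals $\tau$, the \emph{fitted model} $\fit=\fit(\tau)$ is
\begin{equation}
\label{EqFit}
\fit_s(x):=\log\tau_s(x),\qquad
\fit_{st}(x,y):=\rho_{st}\log\frac{\tau_{st}(x,y)}{\tau_s(x)\tau_t(y)}.
\end{equation}
When $\tau$ consists of empirical marginals, this is the inconsistent estimator of~\cite{WJW03a,W06}. The true marginals of $p(\cdot\,;\fit)$ generally differ from $\tau$. Define a linear map $R$ by
\[
(Rv)_{ts}:=\sum_{r\in\Gamma(t)}\rho_{rt}v_{rt}-v_{st},
\]
so that $(Rv)_{ts}$ is a function of $x_t$.

\begin{proposition}
\label{PropFit}
\begin{enumerate}
\item[(a)] For all node functions $\gamma$,
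\begin{equation}
\label{EqNormal}
F_{\fit(\tau)+\gamma}(v)_{ts}(x)=\log\Exs_{\tau_{st}}\big[\exp\{\gamma_t(X_t)+(Rv)_{ts}(X_t)\}\,\big|\,X_s=x\big].
\end{equation}
In particular, $v=0$ is a fixed point for $\fit(\tau)$, with pseudomarginals $\tau$.
\item[(b)] If $u^*$ is a fixed point for $\theta$ with pseudomarginals $\tau$, then
\[
F_{\theta+\gamma}(u^*+v)=u^*+F_{\fit(\tau)+\gamma}(v)\qquad\text{for all }v,\gamma.
\]
Corresponding messages have the same pseudomarginals, and the two models have the same $\kappa$.
\item[(c)] For every $\theta$ there are $\tau$, $\gamma$ and messages $w$ such that $F_\theta(w+v)=w+F_{\fit(\tau)+\gamma}(v)$ for all $v$. They are obtained by scaling one $m\times m$ matrix per edge.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Substitute $\exp\{\fit_{st}(x,y)/\rho_{st}+\fit_t(y)\}=\tau_{st}(x,y)/\tau_s(x)$ in~\eqref{EqUpdate}.

(b) By~\eqref{EqPseudo}, the summand of~\eqref{EqUpdate} at $u^*$ is a constant multiple of $e^{u^*_{ts}(x)}\tau_{st}(x,y)/\tau_s(x)$. Adding $v$ and $\gamma$ multiplies it by $\exp\{\gamma_t(y)+(Rv)_{ts}(y)\}$. This gives the identity. The other claims are read off from~\eqref{EqPseudo}.

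(c) By Sinkhorn's theorem~\cite{Sinkhorn64}, there are functions $w_{ts},w_{st}$ such that
\[
\tau_{st}(x,y):=\exp\{\theta_{st}(x,y)/\rho_{st}-w_{ts}(x)-w_{st}(y)\}
\]
is a distribution with uniform marginals. Put $\gamma_s:=\theta_s+\sum_{t}\rho_{st}w_{ts}$. Then $w$ is a fixed point for $\theta-\gamma$, with $h=0$ and pseudomarginals $\tau$. Now apply (b).
\end{proof}

\subsection{Role of the weighted degree}

Equation~\eqref{EqNormal} splits an update into a vertex step $R$, which depends only on the weights, and an edge step, which depends only on $\tau$. The number two enters through the vertex step.

\begin{lemma}
\label{LemVertex}
Let $|\cdot|$ be a seminorm on functions on $\X$ that comes from a positive semidefinite bilinear form. With $g_t:=\sum_{s\in\Gamma(t)}\rho_{st}v_{st}$, we have
\[
\sum_{s\in\Gamma(t)}\rho_{st}|(Rv)_{ts}|^2=\sum_{s\in\Gamma(t)}\rho_{st}|v_{st}|^2+(d_t-2)|g_t|^2 .
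\]
\end{lemma}

\begin{proof}
The left side is $\sum_s\rho_{st}|g_t-v_{st}|^2=d_t|g_t|^2-2|g_t|^2+\sum_s\rho_{st}|v_{st}|^2$.
\end{proof}

\section{Convergence for weighted degree at most two}
\label{SecConv}

Throughout this section we assume that $\dmax\le2$. The weights need not be tree weights. We first treat binary variables, then prove a stability bound, and then use it for general alphabets.

\subsection{Binary variables}

Let $\|v\|^2:=\sum_{(t,s)}\rho_{st}(\osc v_{ts})^2$, where the sum is over directed edges.

\begin{theorem}
\label{ThmBinary}
Let $m=2$ and $\dmax\le2$. Every model $\theta$ has a unique fixed point $u^*$, and the following hold from every start.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1]$, the parallel updates satisfy
\[
\|u^k-u^*\|\le\big(1-\alpha(1-\kappa)\big)^k\,\|u^0-u^*\|.
\]
\item[(b)] If the vertices are visited cyclically in any fixed order, each sending all of its outgoing messages without damping, then the messages converge geometrically to $u^*$.
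\end{enumerate}
\end{theorem}

\begin{proof}
On a two-point alphabet, $\osc f=|f(1)-f(0)|$ comes from a bilinear form. Lemmas~\ref{LemEdge} and~\ref{LemVertex} therefore give, for every vertex $t$ and all $u,u'$,
\begin{equation}
\label{EqLocalEnergy}
\sum_{s\in\Gamma(t)}\rho_{st}\big[\osc\big(F_\theta(u)_{ts}-F_\theta(u')_{ts}\big)\big]^2
\le\kappa^2\sum_{s\in\Gamma(t)}\rho_{st}\big[\osc(u_{st}-u'_{st})\big]^2 .
\end{equation}
Summing over $t$ shows that $F_\theta$ is a $\kappa$-contraction. This proves existence, uniqueness and (a).

For (b), call the most recently sent message on an edge \emph{live}, and assign to a message $u_{ts}$ the energy $\rho_{st}[\osc(u_{ts}-u^*_{ts})]^2$. From the second sweep on, all live messages at $t$ point into $t$ when its turn comes. By~\eqref{EqLocalEnergy}, they are replaced by messages with at most $\kappa^2$ times their total energy. Every message that is live at the start of a sweep is replaced during it, so each sweep multiplies the total live energy by at most $\kappa^2$. Every message is live at the moment it is sent, so all messages converge geometrically.
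\end{proof}

\paragraph{Weights that are covered:} The condition $\dmax\le2$ holds for the uniform weights $(N-1)/|E|$ on any regular graph, for any mixture of Hamiltonian paths, and for the weight $\frac12$ on a grid. In the last case the absolute row sums of $R$ equal $2$ in the interior, so the corresponding entrywise bound requires $\kappa<\frac12$. Theorem~\ref{ThmBinary} places no restriction on $\kappa$.

\paragraph{Fitted models:} Suppose that $\theta=\fit(\widehat\mu)+\gamma$, where $\widehat\mu$ are positive empirical marginals and $\gamma$ encodes a new observation. Then $\Delta_{st}$ is the absolute log odds ratio of $\widehat\mu_{st}$. The rate $\kappa$ is thus a statistic of the training data, independent of the weights and the observation. For a fixed Ising model with couplings $J_{st}$, by contrast, $\kappa=\max\tanh(|J_{st}|/\rho_{st})$ deteriorates as the weights decrease.

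\subsection{Stability of the fixed point}

For $m\ge3$ the seminorm $\osc$ does not come from a bilinear form, and we use variances instead. Let $f=(f_{ts})$ be a family indexed by directed edges, in which each $f_{ts}$ is a function of the variable at one endpoint. Set
\[
\|f\|_\tau^2:=\sum_{(t,s)}\rho_{st}\var_{\tau_{st}}(f_{ts}).
\]
Lemma~\ref{LemVertex} gives $\|Rv\|_\tau\le\|v\|_\tau$. For node functions, put $|\gamma|^2:=\sum_s(\osc\gamma_s)^2$, and let $\bar\gamma$ be the family $\bar\gamma_{ts}:=\gamma_t$. Since $d_t\le2$ and a variance is at most $\osc^2/4$, we have $\|\bar\gamma\|_\tau\le|\gamma|/\sqrt2$.

\begin{proposition}
\label{PropStable}
Let $\dmax\le2$ and let $m$ be arbitrary.
\begin{enumerate}
\item[(a)] At a fixed point with pseudomarginals $\tau$, the Jacobian of $F_\theta$ has norm at most $\kappa$ with respect to $\|\cdot\|_\tau$. Hence the fixed point is locally attracting under~\eqref{EqDamped} for every $\alpha\in(0,1]$.
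\item[(b)] Every $\theta$ has exactly one fixed point, and it depends smoothly on $\theta$.
\item[(c)] If $u(\omega)$ and $\tau(\omega)$ are the fixed point and pseudomarginals of $\theta+\omega\gamma$, then
\[
\|u'(\omega)\|_{\tau(\omega)}\le\frac{\kappa}{1-\kappa}\,\frac{|\gamma|}{\sqrt2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Proposition~\ref{PropFit}, the Jacobian is $PR$, where $P$ takes conditional expectations under each $\tau_{st}$. Apply Lemmas~\ref{LemEdge} and~\ref{LemVertex}.

(b) By~\eqref{EqUpdate}, every fixed point satisfies
\begin{equation}
\label{EqApriori}
\osc u_{ts}\le(\osc\theta_{st})/\rho_{st}.
\end{equation}
So the fixed points stay in a compact set when $\theta$ does. By (a), the implicit function theorem applies at each of them. Their number is therefore finite and locally constant in $\theta$, and it equals one at $\theta=0$.

(c) Differentiating the fixed point equation with the help of~\eqref{EqNormal} gives $u'=P(\bar\gamma+Ru')$. Thus $\|u'\|_\tau\le\kappa(\|\bar\gamma\|_\tau+\|u'\|_\tau)$.
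\end{proof}

\subsection{General alphabets}

By Proposition~\ref{PropFit}(c), it suffices to consider models of the form $\fit+\gamma$, where $\fit$ is a fitted model. We start at the known fixed point of $\fit$ and introduce $\gamma$ over $k_0$ iterations:
\begin{equation}
\label{EqPhase}
u^0=0,\qquad u^k=F_{\fit+\omega_k\gamma}(u^{k-1}),\qquad \omega_k:=\min\{k/k_0,1\}.
\end{equation}
Each iteration is a single undamped parallel update. Define
\[
\rho_{\min}:=\min_{\{s,t\}\in E}\rho_{st},\qquad
\beta:=\frac1m\exp\Big\{-\max_s\Big(\osc\fit_s+\osc\gamma_s+\sum_{t\in\Gamma(s)}\osc\fit_{st}\Big)\Big\}.
\]

\begin{theorem}
\label{ThmGeneral}
Let $\dmax\le2$, and let $u^*$ be the fixed point of $\fit+\gamma$. If $k_0$ is a positive integer with
\[
k_0\ge\frac{4|\gamma|}{(1-\kappa)^3\sqrt{\beta\rho_{\min}}},
\]
then the iterates~\eqref{EqPhase} satisfy
\[
\max_{(t,s)}\osc(u^k_{ts}-u^*_{ts})\le\Big(\frac{1+\kappa}2\Big)^{k-k_0}\qquad\text{for all }k\ge k_0.
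\]
\end{theorem}

When the degrees, the alphabet, the potentials and $1/\rho_{\min}$ are bounded, accuracy $\epsilon$ is thus reached in $O(\sqrt N+\log(1/\epsilon))$ iterations. No weak coupling condition is needed.

\subsection{Proof of Theorem~\ref{ThmGeneral}}

Let $u(\omega)$ and $\tau(\omega)$ belong to the model $\fit+\omega\gamma$, for $\omega\in[0,1]$. Abbreviate $\|\cdot\|_\omega:=\|\cdot\|_{\tau(\omega)}$ and
\[
\delta:=1-\kappa,\qquad C:=\sqrt{2/(\beta\rho_{\min})},\qquad \Lambda:=|\gamma|/(\sqrt2\,\delta).
\]
By~\eqref{EqApriori}, all entries of $\tau_s(\omega)$ are at least $\beta$. A variance under such a law is at least $\beta\osc^2/2$, so
\begin{equation}
\label{EqSup}
\osc f_{ts}\le C\|f\|_\omega\qquad\text{for every family $f$ and every $(t,s)$.}
\end{equation}

\paragraph{Contraction near the fixed point:} We claim that
\begin{equation}
\label{EqBall}
\|v\|_\omega\le\delta/C\quad\Longrightarrow\quad
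\big\|F_{\fit+\omega\gamma}(u(\omega)+v)-u(\omega)\big\|_\omega\le(1-\delta/2)\|v\|_\omega .
\end{equation}
Write $\tau=\tau(\omega)$ and $f=(Rv)_{ts}$. By~\eqref{EqSup}, $\osc f\le\delta$. By Proposition~\ref{PropFit}, the $(t,s)$ component of the difference in~\eqref{EqBall} is
\[
\log\Exs_{\tau_{st}}[e^{f(X_t)}\mid X_s]=\int_0^1P_bf\,db,
\]
where $P_b$ is conditional expectation under $\pi_b(x,y)\propto\tau_{st}(x,y)e^{bf(y)}$. The density of $\pi_b$ with respect to $\tau_{st}$ takes values in some interval $[l,le^\delta]$. Using $\var(g)=\min_c\Exs(g-c)^2$ and Lemma~\ref{LemEdge}, we obtain
\[
\var_{\tau_{st}}(P_bf)\le l^{-1}\var_{\pi_b}(P_bf)\le l^{-1}\kappa^2\var_{\pi_b}(f)\le\kappa^2e^\delta\var_{\tau_{st}}(f).
\]
Hence the norm in~\eqref{EqBall} is at most $\kappa e^{\delta/2}\|Rv\|_\omega$. The claim follows because
\[
\kappa e^{\delta/2}\le\frac{1-\delta}{1-\delta/2}\le1-\delta/2 .
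\]

\paragraph{Motion of the fixed point and the norm:} Proposition~\ref{PropStable}(c) gives $\|u'(\omega)\|_\omega\le\kappa\Lambda$. For any neighbor $t$ of $s$, we have $h_s'=\gamma_s+(Ru')_{st}+u'_{ts}$. Thus~\eqref{EqSup} yields $\osc h_s'\le C(\delta+2\kappa)\Lambda\le2C\Lambda$. Consequently $\tau_s(\omega)\le e^{2C\Lambda|\omega-\tilde\omega|}\tau_s(\tilde\omega)$ entrywise, and
\begin{equation}
\label{EqDrift}
\|\cdot\|_\omega\le e^{C\Lambda|\omega-\tilde\omega|}\,\|\cdot\|_{\tilde\omega}.
\end{equation}

\paragraph{Tracking:} Let $e_k:=\|u^k-u(\omega_k)\|_{\omega_k}$ and $\eta:=\Lambda/k_0$. The hypothesis on $k_0$ says that $C\eta\le\delta^2/4$. We show by induction that $e_k\le(1-\delta/2)\delta/C$. The fit is exact at $\omega=0$, so $e_0=0$. Given the bound for $k-1$, the speed bound on $u(\omega)$ and~\eqref{EqDrift} give
\[
\|u^{k-1}-u(\omega_k)\|_{\omega_k}\le e^{C\eta}(e_{k-1}+\eta)\le e^{\delta/4}(1-\delta/4)\,\frac\delta C\le\frac\delta C .
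\]
Now~\eqref{EqBall} completes the induction. After step $k_0$ the model no longer changes, so~\eqref{EqBall} gives $e_k\le(1-\delta/2)^{k-k_0}\delta/C$. The theorem follows from~\eqref{EqSup}. \hfill$\square$

\section{Failure of damping above the threshold}
\label{SecFail}

We say that \emph{damping fails} for $(G,\rho,\theta)$ if both of the following hold:
\begin{enumerate}
\item[(i)] for every $\alpha\in(0,1]$, the parallel updates converge only from a Lebesgue-null set of initial messages;
\item[(ii)] for all sufficiently small $\alpha>0$, the same is true of the sequential updates in every fixed order.
\end{enumerate}

\begin{theorem}
\label{ThmFail}
\begin{enumerate}
\item[(a)] On the $n\times n$ grid, the uniform weights $\rho_{st}=\frac12+\frac1{2n}$ are tree weights, with $\dmax=2+2/n$ for $n\ge3$. Consider the Ising model on spins $\pm1$ with $\theta_s=0$, with $\theta_{st}=-Jx_sx_t$ on the perimeter edges, and with $\theta_{st}=Jx_sx_t$ on all other edges. For all sufficiently large $n$ there is $J_0(n)$ such that damping fails for every $J\ge J_0(n)$.
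\item[(b)] Damping also fails for an attractive Ising model with tree weights on a planar graph of maximum degree three. This model is $\fit(\mu)$, where $\mu$ consists of the marginals of a positive probability distribution.
\end{enumerate}
\end{theorem}

We note two consequences before turning to the proof.

\paragraph{Sharpness:} By part (a), the constant $2$ in Theorem~\ref{ThmBinary} and Proposition~\ref{PropStable}(a) cannot be increased. This is so even for uniform tree weights, and even if the damping factor may depend on the model.

\paragraph{Marginals that cannot be learned:} Some marginals cannot be reproduced by ordinary sum-product under any parameters, because the Bethe free energy is not convex~\cite{HG11,PAM11}. Part (b) exhibits a similar obstruction with a strictly convex free energy. By Proposition~\ref{PropFit}(b), every model whose fixed point has pseudomarginals $\mu$ has the same dynamics as $\fit(\mu)$, up to translation. Hence, for these weights, no parameters make the damped parallel updates converge to $\mu$ from a set of positive measure.

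\subsection{Choosing the pseudomarginals}

For signs $\sigma_{st}\in\{\pm1\}$ and $c\in(0,1)$, take $\tau_s$ uniform on $\{\pm1\}$ and
\[
\tau_{st}(x,y)=(1+c\,\sigma_{st}xy)/4.
\]
Up to constants, $\fit(\tau)$ is the zero-field Ising model with couplings $\sigma_{st}\rho_{st}\tanh^{-1}c$. Identify the message $x\mapsto v_{ts}x$ with the number $v_{ts}$. By~\eqref{EqNormal}, the Jacobian at the fixed point $0$ is $cT$, where
\[
(Tv)_{ts}:=\sigma_{st}(Rv)_{ts}.
\]
The block of $R$ at vertex $t$ has the form $\mathbf1\rho^\top-I$, whose eigenvalues lie in $\{d_t-1,-1\}$. So $T$ is invertible if no $d_t$ equals one, as will be the case in both examples. The next lemma is proved in Appendix~\ref{AppNull}.

\begin{lemma}
\label{LemNull}
Consider a binary model with tree weights. If the Jacobian of $F_\theta$ at the fixed point is invertible and has an eigenvalue with real part greater than one, then damping fails.
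\end{lemma}

It therefore suffices to find an eigenvalue $\lambda$ of $T$ with $\re\lambda>1$, and then to take any $c\in(1/\re\lambda,1)$. We do so through a weighted Ihara--Bass relation. Let $D:=\diag(d_s)$, and let $W$ be the symmetric matrix with entries $\rho_{st}\sigma_{st}$ on edges and zero elsewhere.

\begin{lemma}
\label{LemIhara}
Suppose that $\lambda^2\ne1$ and that a nonzero $\xi\in\mathbb C^V$ satisfies
\begin{equation}
\label{EqIhara}
(\lambda^2I-\lambda W+D-I)\,\xi=0.
\end{equation}
Then $\lambda$ is an eigenvalue of $T$.
\end{lemma}

\begin{proof}
Set $v_{ts}:=(\lambda\sigma_{st}\xi_t-\xi_s)/(\lambda^2-1)$. Equation~\eqref{EqIhara} gives $\sum_t\rho_{st}v_{ts}=\xi_s$, so $v\neq0$. Moreover, $(Tv)_{ts}=\sigma_{st}(\xi_t-v_{st})=\lambda v_{ts}$.
\end{proof}

The idea behind both examples is visible in Lemma~\ref{LemVertex}. Vertices with $d_t>2$ amplify perturbations, and vertices with $d_t<2$ absorb them. Tree weights have average weighted degree below two, but an oscillation can nearly vanish at the absorbing vertices. If it is also slow enough, damping cannot suppress it.

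\subsection{Proof of Theorem~\ref{ThmFail}(a)}

Write $\rho=(n+1)/(2n)$. The grid has $2n(n-1)$ edges, so the total weight is $n^2-1$. A nonempty vertex set $U$ that meets $a$ rows and $b$ columns spans at most $2|U|-a-b\le2q(q-1)$ edges, where $q:=\sqrt{|U|}\le n$. Since $\rho\le(q+1)/(2q)$, their total weight is at most $|U|-1$. These are the constraints that define the spanning tree polytope~\cite{Edmonds71}, so the weights are tree weights.

Let $\sigma_{st}=-1$ on the perimeter edges and $\sigma_{st}=1$ elsewhere, and put $\varepsilon:=2/n$. Then $D=(2+\varepsilon)I-H$, where $H$ is diagonal, has entries in $[0,2]$, and is supported on the set $\partial$ of boundary vertices. The signed Laplacian $L:=D-W$ satisfies
\[
\xi^*L\xi=\rho\sum_{\{s,t\}\in E}|\xi_s-\sigma_{st}\xi_t|^2.
\]
With $\lambda=1+z$, the matrix in~\eqref{EqIhara} equals $Q_1(z)$, where
\[
Q_\omega(z):=(z^2-\varepsilon z)I+L+\omega z(L+H),\qquad\omega\in[0,1].
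\]
We show that $\det Q_1$ has a zero with $|z|<3\varepsilon$, and that every such zero has $\re z>0$. Throughout, $n$ is sufficiently large.

\paragraph{Boundary values are controlled by $L$:} A unit square along the perimeter, other than a corner square, has exactly one negative edge. For a vertex $s$ of such a square, going once around it expresses $2\xi_s$ as a signed sum of its four edge differences $\xi_r-\sigma_{rt}\xi_t$. Hence $|\xi_s|^2$ is at most the sum of their squared moduli. Every boundary vertex either lies on such a square or is a corner adjacent to a vertex that does. Each edge is used a bounded number of times in these estimates, so
\begin{equation}
\label{EqBoundary}
\sum_{s\in\partial}|\xi_s|^2\le K_0\,\xi^*L\xi,\qquad\text{and hence}\qquad 0\preceq L+H\preceq KL,
\end{equation}
for absolute constants $K_0,K$. If $\xi^*L\xi=0$, then $|\xi_s|$ is constant and vanishes on $\partial$. Thus $L$ is positive definite.

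\paragraph{Small eigenvalues of $L$:} Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $L$. The vector with entries $\sin\frac{\pi i}{n-1}\sin\frac{\pi j}{n-1}$, for $0\le i,j\le n-1$, vanishes on $\partial$. Its Rayleigh quotient is $4\rho(1-\cos\frac\pi{n-1})\sim\pi^2/n^2$. Therefore $\sqrt{\nu_1}<2\varepsilon$.

Let $L_0$ be the ordinary Laplacian of the interior $(n-2)\times(n-2)$ grid. Its eigenvalues are
\[
4\sin^2\frac{\pi i}{2(n-2)}+4\sin^2\frac{\pi j}{2(n-2)}\;\ge\;\frac{4(i^2+j^2)}{n^2},\qquad 0\le i,j\le n-3 .
\]
Averaging the bound $L\succeq(\frac12L_0)\oplus0$ with~\eqref{EqBoundary} gives $L\succeq(\frac14L_0)\oplus(\frac1{2K_0}I_\partial)$. So at most $81$ eigenvalues of $L$ are at most $64/n^2=(4\varepsilon)^2$. We can therefore choose $r\in[2\varepsilon,3\varepsilon]$ with
\begin{equation}
\label{EqGap}
|r-\sqrt{\nu_j}|\ge\varepsilon/200\qquad\text{for all }j.
\end{equation}

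\paragraph{Existence of a small zero:} The eigenvalues of $Q_0(z)$ are $q_j(z):=z^2-\varepsilon z+\nu_j$. Let $|z|=r$. If $\nu_j\le\varepsilon^2/4$, the roots of $q_j$ lie in $(0,\varepsilon)$, so $|q_j(z)|\ge\varepsilon^2\ge\nu_j$. Otherwise both roots have modulus $\sqrt{\nu_j}$, and~\eqref{EqGap} gives $|q_j(z)|\ge(r-\sqrt{\nu_j})^2\ge\nu_j/601^2$. Thus, on this circle, in operator norm,
\[
\|L^{1/2}Q_0(z)^{-1}L^{1/2}\|\le601^2,\qquad
\|L^{-1/2}(Q_\omega(z)-Q_0(z))L^{-1/2}\|\le3K\varepsilon .
\]
For large $n$ the product of these bounds is below one. Then $Q_\omega(z)$ is invertible on the circle for all $\omega\in[0,1]$. By the argument principle, $\det Q_1$ and $\det Q_0$ have the same number of zeros in $|z|<r$. This number is positive, since the roots of $q_1$ lie there.

\paragraph{Small zeros are unstable:} Let $Q_1(z)\xi=0$, with $\xi$ a unit vector and $|z|<3\varepsilon$. As in the bounds of Kotani and Sunada~\cite{KS00}, we take the inner product with $\xi$:
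\[
z^2+(b-\varepsilon)z+a=0,\qquad a:=\xi^*L\xi>0,\qquad b:=\xi^*(L+H)\xi\in[0,Ka].
\]
If $z$ is not real, then $a=|z|^2<9\varepsilon^2$, and so $2\re z=\varepsilon-b\ge\varepsilon-9K\varepsilon^2>0$. If $z$ is real, then $\varepsilon z=z^2+a+bz\ge a(1-3K\varepsilon)>0$. In both cases $\re\lambda>1$. Lemmas~\ref{LemIhara} and~\ref{LemNull} now prove the claim, with $c=\tanh(J/\rho)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{ThmFail}(b)}

Join two vertices by three internally disjoint paths with $2\ell$ edges each, where $\ell\ge3$. Number the vertices along each path by $0,\dots,2\ell$. Form a random spanning tree by keeping one uniformly chosen path intact and deleting one of the two middle edges, at random, from each other path. The six middle edges have weight $2/3$, and all others have weight $1$. The weighted degrees are $3$, $2$, $5/3$ and $4/3$.

Take $\sigma\equiv1$. Then $\tau$ consists of the marginals of the following positive distribution: with probability $c$ all spins equal one uniform sign, and otherwise they are independent and uniform.

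Define $\xi$ identically on the three paths by
\[
\xi_j:=(3\lambda^2-1)\lambda^{\ell-j}-2\lambda^{2+j-\ell}\quad(0\le j<\ell),\qquad \xi_\ell:=0,\qquad\xi_{2\ell-j}:=-\xi_j .
\]
For $1\le j\le\ell-2$, equation~\eqref{EqIhara} reads $(\lambda^2+1)\xi_j=\lambda(\xi_{j-1}+\xi_{j+1})$, which holds. At $j=\ell-1$ it reads $(\lambda^2+\frac23)\xi_{\ell-1}=\lambda\xi_{\ell-2}$. This holds because
\[
\xi_{\ell-1}=3\lambda(\lambda^2-1),\qquad \xi_{\ell-2}=(3\lambda^2+2)(\lambda^2-1).
\]
Antisymmetry takes care of $j=\ell$ and reduces $j>\ell$ to $j<\ell$. At $j=0$ the equation is $(\lambda^2+2)\xi_0=3\lambda\xi_1$, which is satisfied if
\[
\lambda^{2\ell}+\frac{4\lambda^2}{3\lambda^2-1}=0 .
\]
Put $\lambda=e^{S/(2\ell)}$. As $\ell\to\infty$, the left side tends to $e^S+2$ locally uniformly in $S$. By Hurwitz's theorem, it has zeros $S_\ell\to\log2+i\pi$. For these, $\xi_{\ell-1}\ne0$ and
\[
\re\lambda=1+\frac{\log2+o(1)}{2\ell}>1
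\]
once $\ell$ is large. Lemmas~\ref{LemIhara} and~\ref{LemNull} complete the proof. \hfill$\square$

\section{Discussion}
\label{SecDisc}

Convexity of the TRW free energy gives a unique fixed point that responds stably to observations. It does not ensure that the updates reach this point, however strongly they are damped. Weighted degree at most two makes the fixed point attracting for all potentials, and no larger bound does so. When the model is learned by pseudomoment matching, the fit reproduces the empirical marginals for any choice of weights, so this condition can be imposed without losing that property.

Two questions are not resolved here. For $m\ge3$ and $\dmax\le2$, we have proved local convergence and convergence of the scheme~\eqref{EqPhase}, but not convergence from an arbitrary start. For $\dmax>2$, our negative result for sequential updates covers only small $\alpha$. We do not know whether some carefully chosen undamped schedule always converges.

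\appendix

\section{Proof of Lemma~\ref{LemEdge}}
\label{AppEdge}

Let $p$ and $q$ be the conditional laws of $Y$ given two values of $X$, and suppose that $p\ne q$. The ratio $p/q$ has minimum $l<1$ and maximum $M>1$, with $M/l\le e^{\Delta_{st}}$. By convexity of $t\mapsto(t-1)_+$, the total variation distance satisfies
\[
\Exs_q\big[(p/q-1)_+\big]\le\frac{(M-1)(1-l)}{M-l}\le\frac{(\sqrt M-\sqrt l)^2}{M-l}=\tanh\Big(\frac14\log\frac Ml\Big)\le\kappa .
\]
The second inequality uses $1+lM\ge2\sqrt{lM}$. This proves $\osc(Pf)\le\kappa\osc f$.

The adjoint $P^*$ is conditional expectation given $Y$, and obeys the same bound. The self-adjoint operator $P^*P$ preserves the mean-zero functions of $Y$. Applying the two oscillation bounds to an eigenfunction shows that its eigenvalues on this space are at most $\kappa^2$. This is the variance bound.

\section{Proof of Lemma~\ref{LemNull}}
\label{AppNull}

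We use a standard stable set argument; compare~\cite{LSJR16}. Let $\Psi$ denote one parallel update or one full sequential sweep. It is a real analytic map. Each message is updated exactly once in $\Psi$, so its fixed points are those of $F_\theta$. A convergent orbit must therefore converge to the unique fixed point $u^*$. Let $A$ be the Jacobian of $F_\theta$ at $u^*$, with an eigenvalue $\lambda$ such that $\re\lambda>1$, and let $B$ be the Jacobian of $\Psi$ at $u^*$.

\paragraph{Linear instability:} For parallel updates, $B$ has the eigenvalue $1+\alpha(\lambda-1)$, whose real part exceeds one. For a sweep, $B=I+\alpha(A-I)+O(\alpha^2)$. For small $\alpha$, the matrix $(B-I)/\alpha$ thus has an eigenvalue with positive real part, and $B$ is invertible. One threshold on $\alpha$ serves for all of the finitely many orders. In each case $B$ has spectral radius greater than one.

\paragraph{Null sets have null preimages:} It suffices to show that $\det D\Psi$ is not identically zero. Its zero set is then null by analyticity, and $\Psi$ is a local diffeomorphism elsewhere. For sweeps with small $\alpha$, and for parallel updates with $\alpha=1$, the determinant is nonzero at $u^*$. Now consider parallel updates with $\alpha<1$. In a binary model, $F_\theta(u)_{ts}$ is a function of the scalar $(Ru)_{ts}$, and its derivative tends to zero at $\pm\infty$. Let $u\to\infty$ along a direction that is not annihilated by any nonzero row of $R$. Then $D\Psi(u)\to(1-\alpha)I$, which is invertible.

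\paragraph{The local stable set is null:} Split the message space into the real invariant subspaces $E_+$ and $E_-$ of $B$, belonging to eigenvalues of modulus greater than one and at most one. Choose norms on them, and constants $1<b<a$, such that $\|Bw\|\ge a\|w\|$ on $E_+$ and $\|Bw\|\le b\|w\|$ on $E_-$. Use the maximum of the two norms on the whole space. Let $U$ be a closed ball around $u^*$ on which $\Psi-B$ is $\eta$-Lipschitz, with $b+\eta<a-\eta$.

Suppose that two points of $U$ have a difference $w\ne0$ with $\|w_+\|\ge\|w_-\|$. The difference $w'$ of their images satisfies
\[
\|w'_+\|\ge(a-\eta)\|w_+\|,\qquad\|w'_-\|\le(b+\eta)\|w_+\|.
\]
So the condition persists and the difference grows geometrically, until one orbit leaves $U$. Hence the closed set $Z$ of points whose orbits remain in $U$ meets each translate of $E_+$ at most once. Since $E_+\neq\{0\}$, Fubini's theorem shows that $Z$ is null. Every convergent orbit eventually lies in $Z$, so it starts in the null set $\bigcup_{k\ge0}\Psi^{-k}(Z)$.

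\end{document}
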